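# ON ASYMPTOTIC NORMALITY IN TOTAL VARIATION IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Summary and introduction.** Fabian (1968, Theorem 2.2) proved the asymptotic normality of $n^{\beta/2}U_n$ for the recursion

$$U_{n+1}=(I-n^{-\alpha}\Gamma_n)U_n+n^{-(\alpha+\beta)/2}\Phi_nV_n+n^{-\alpha-\beta/2}T_n, \tag{1.1}$$

in which the random coefficients may converge arbitrarily slowly. We determine how far his conclusion can be strengthened to convergence in total variation. We add to his hypotheses that the $V_n$ are independent and identically distributed with a density, that all coefficients are determined by the past, and that $\Phi=\lim\Phi_n$ is non-singular (Assumption 2.1). No smoothness of the density and no moment beyond the second is required. Let $\Delta_n$ be the total variation distance between the law of $n^{\beta/2}U_n$ and its normal limit.

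The first result identifies the times at which convergence can fail. Call a set $N$ of positive integers *thin* if $\#(N\cap[n,n+n^\alpha])=o(n^\alpha)$; for $\alpha=1$ this means density zero. Then $\Delta_n\to0$ always holds outside some thin set. Conversely, for every infinite thin set there are uniformly convergent $\Phi_n$ for which $\Delta_n\to1$ along that set (Theorem 2.7).

The second result gives the exact size of the failure. Suppose the mean square of $\Phi_n-\Phi$, suitably standardized, is at most $(\kappa+o(1))/\log n$. Then the supremum of the possible values of $\limsup\Delta_n$ is $\Psi(\alpha\kappa/2)$ (Theorem 2.8), where

$$\Psi(y)=\max\{p-q:\ K(p,q)\le y\},\qquad K(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$$

and $p,q\in[0,1]$. This value is the same in every dimension and for every error density. In particular, $\Phi_n-\Phi=o((\log n)^{-1/2})$ suffices for $\Delta_n\to0$, and $o$ cannot be replaced by $O$. No rate is needed for $\Gamma_n$ or $T_n$. Section 3 treats Fabian's two applications and an adaptive Robbins–Monro procedure.

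The extensions of Fabian's theorem by Renlund (2011) and Hernández Cuevas (2017) concern weak convergence. Konakov and Mammen (2023) obtain total variation bounds for a truncated Robbins–Monro process. They give rates, which we do not, but assume error densities that are five times differentiable and Lipschitz in the state. That some failure can occur is suggested by the diffusions of Fabes and Kenig (1981), whose law at a fixed time is singular; see also Kaufman and Wu (1988) and Martini (2000). Gurel-Gurevich, Peres and Zeitouni (2014) and Armstrong and Zeitouni (2016) show that the local limit theorem fails for martingales whose variances are controlled within a fixed range. We know of no earlier description of the exceptional sets or of the extremal distance.

Several ideas are borrowed. The upper bound in Theorem 2.8 spreads each perturbation over the remaining time. This is the device of Eldan, Mikulincer and Zhai (2020) for Brownian integrals, and for normal errors our upper bound is essentially their argument. What we add there is the extension to arbitrary densities and the matching construction, which combines lacunary cosine sums (Salem and Zygmund (1947)) with the sequential test of Wald (1947). The function $\Psi$ expresses the sharp form of Pinsker's inequality; see Fedotov, Harremoës and Topsøe (2003). Singular integrals are applied to nearly constant coefficients as in Stroock and Varadhan (1979). The allocation of time in Theorem 2.7 is the passage from Carleson families to sparse families described by Lerner and Nazarov (2019).

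We write $\mathcal LX$ for the law of $X$ and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Absolutely continuous measures are identified with their densities. Convolution with the normal law $\mathfrak N(0,vI)$ is denoted by $P_v$. For vectors and matrices alike, $\|\cdot\|$ is the square root of the sum of the squared elements, and $\|\cdot\|_1$ is the norm of $L^1(R^k)$. The positive constants $c,C$ may change from line to line.

**2. The results.**

2.1. ASSUMPTION. The $k$-dimensional vectors $U_n$ satisfy (1.1) with $0<\alpha\le1$ and $\beta\ge0$. The $\sigma$-fields $\mathfrak F_n$ are non-decreasing, and $U_1,\Gamma_n,\Phi_n,T_n,V_{n-1}$ are $\mathfrak F_n$-measurable. Each $V_n$ is independent of $\mathfrak F_n$. The $V_n$ have a common density, with mean zero and finite covariance matrix $\Sigma$. Almost surely $\Gamma_n\to\Gamma$ and $\Phi_n\to\Phi$, while $T_n\to T$ almost surely or in the mean. The limits are non-random, $\Phi$ is non-singular, and $\Gamma$ is symmetric and positive definite. If $\alpha=1$, the eigenvalues of $\Gamma$ exceed $\beta/2$.

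We call $k,\alpha,\beta,\Gamma,\Phi,T$ and the law of $V_1$ the *data*. By Fabian's theorem, $n^{\beta/2}U_n$ converges weakly to a non-singular normal law $\mathfrak N$ determined by the data. Thus $\Delta_n=\mathrm{TV}(\mathcal L(n^{\beta/2}U_n),\mathfrak N)$. Put

$$Q=\Phi\Sigma^{1/2},\quad \xi_n=\Sigma^{-1/2}V_n,\quad H_n=Q^{-1}(\Phi_n-\Phi)\Sigma^{1/2},\quad W_n=(n-1)^{\beta/2}Q^{-1}U_n .$$

Let $f$ be the density of $\xi_n$. For $n\ge2$,

$$W_{n+1}=W_n+n^{-\alpha/2}(I+H_n)\xi_n+n^{-\alpha}b_n, \tag{2.1.1}$$

where $b_n$ is $\mathfrak F_n$-measurable and $\|b_n\|\le C[(1+\|\Gamma_n\|)\|W_n\|+\|T_n\|]$. If $\mathfrak M$ is the normal limit law of $W_n$, then $\Delta_n=\mathrm{TV}(\mathcal LW_n,\mathfrak M)+o(1)$.

Given a terminal time $n$, we count steps backwards and set $S_s=n^{\alpha/2}W_{n-s}$ and $\zeta_s=\xi_{n-s}$. Then

$$S_{s-1}=S_s+(I+G_s)\zeta_s+r_s, \tag{2.1.2}$$

with $I+G_s=(1-s/n)^{-\alpha/2}(I+H_{n-s})$ and $r_s=n^{\alpha/2}(n-s)^{-\alpha}b_{n-s}$. The image of $\mathfrak M$ under multiplication by $n^{\alpha/2}$ is denoted by $\mathfrak M_n$.

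2.2. LEMMA. *Under Assumption 2.1 there are perfect squares $m=m_n\to\infty$ with $m=o(n^\alpha)$, and positive numbers $\epsilon_n\to0$, such that*

$$\mathrm{TV}(P_v\mathcal LS_m,\mathfrak M_n)\to0\quad\text{uniformly in } m/2\le v\le m \tag{2.2.1}$$

*and, with probability tending to one,*

$$\max_{1\le s\le m}\|G_s\|\le\epsilon_n,\qquad \sum_{s=1}^m s^{-1/2}\|r_s\|\le\epsilon_n. \tag{2.2.2}$$

PROOF. For fixed $\delta>0$, weak convergence and Scheffé's theorem give $\mathrm{TV}(P_\delta\mathcal LW_t,P_\delta\mathfrak M)\to0$. Choose $\delta_n\to0$ so slowly that $\delta_nn^\alpha\to\infty$ and

$$\sup_{t\ge n/2}\mathrm{TV}(P_{\delta_n}\mathcal LW_t,P_{\delta_n}\mathfrak M)\to0.$$

Let $m$ be the least square exceeding $2\delta_nn^\alpha$. Further convolution does not increase distances, and $\mathrm{TV}(P_\delta\mathfrak M,\mathfrak M)\to0$ as $\delta\to0$. This gives (2.2.1).

The assertion about $G_s$ follows from $H_t\to0$ and $m/n\to0$. Next consider (2.1.1) between times $n-m$ and $n$. The initial value is bounded in probability. So is the largest partial sum of the error terms, by Doob's inequality applied with $H_t$ replaced by zero when $\|H_t\|>1$. Also $\sup_t\|\Gamma_t\|<\infty$, and $\sum_{s\le m}s^{-1/2}\|T_{n-s}\|=O_P(m^{1/2})$ under either condition on $T_n$. Gronwall's inequality gives $\max_{s\le m}\|W_{n-s}\|=O_P(1)$. The sum in (2.2.2) is therefore $O_P(m^{1/2}n^{-\alpha/2})=o_P(1)$. ∎

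In proving upper bounds we may assume that (2.2.2) holds everywhere. Indeed, replace $G_s$ by zero if $\|G_s\|>\epsilon_n$, and $r_s$ by zero if $\sum_{u=s}^mu^{-1/2}\|r_u\|>\epsilon_n$. This preserves measurability, does not increase $\|G_s\|$, and alters $S_m,\dots,S_0$ only with probability $o(1)$.

Let $\rho(\delta)$ be the supremum of $\mathrm{TV}(\mathcal L((I+G)\xi_1+r),f)$ over non-random $G,r$ with $\|G\|+\|r\|\le\delta$. Approximation of $f$ in $L^1$ by continuous functions of compact support shows that $\rho(0+)=0$. Conditioning in (2.1.2) gives

$$\mathrm{TV}(\mathcal LS_{s-1},\mathcal LS_s*f)\le E\rho(\|G_s\|+\|r_s\|). \tag{2.2.3}$$

The first assertion of the next lemma is the theorem of Prokhorov (1952), in $k$ dimensions.

2.3. LEMMA. *Let $Y_L=L^{-1/2}(\xi_1+\dots+\xi_L)$. Then $\mathrm{TV}(\mathcal LY_L,\mathfrak N(0,I))\to0$. Given $B>1$ and $\gamma>0$, there are $L_0,c,C$ such that*

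$$E\log g(Y_L+h)-\log Eg(Y_L)\le(\tfrac12+\gamma)\|h\|^2+C(\|h\|^4\wedge1)+Ce^{-cL} \tag{2.3.1}$$

*for all $L\ge L_0$, all $h\in R^k$ and all measurable $g:R^k\to[1,B]$.*

PROOF. The density $f*f$ dominates the continuous non-zero function $(f\wedge1)*(f\wedge1)$. Hence $f*f\ge a\varphi$, where $0<a<1$ and $\varphi$ is a density that is the fourth power of a smooth function of compact support. We may thus regard each of the sums $\xi_1+\xi_2,\ \xi_3+\xi_4,\dots$ as drawn from $\varphi$ with probability $a$.

Outside an event of probability at most $Ce^{-cL}$, at least $\ell=\lfloor aL/4\rfloor$ pairs are so drawn. Let $p$ be the density of $Y_L$ conditional on this. It is the density of

$$Y^*=L^{-1/2}(z_1+\dots+z_\ell)+Z,$$

where all summands are independent and the $z_j$ have density $\varphi$. It suffices to prove both assertions for $Y^*$.

Since $|\hat\varphi(t)|\le(1+c\|t\|^2)^{-1}$, the characteristic function of $Y^*$ is bounded by $(1+c\|t\|^2)^{-k-1}$ for large $L$. By the central limit theorem and Fourier inversion, $p$ and $\nabla p$ converge uniformly to the standard normal density and its gradient. This proves the first assertion.

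Integration by parts shows that $(\nabla p/p)(Y^*)$ is the conditional expectation, given $Y^*$, of $L^{1/2}\ell^{-1}\sum_j(\nabla\varphi/\varphi)(z_j)$. Its fourth moment is therefore bounded in $L$. Together with the uniform convergence, this gives $\int\nabla p\,(\nabla p)'/p\to I$. Put $p_h(x)=p(x-h)$. For $j=2,4$ we have $\int|p_h^{1/j}-p^{1/j}|^j\le\int|h'\nabla p^{1/j}|^j$, so that

$$\int(p_h^{1/2}-p^{1/2})^2\le(\tfrac14+o(1))\|h\|^2,\qquad \int(p_h^{1/4}-p^{1/4})^4\le C\|h\|^4. \tag{2.3.2}$$

For $x,y\ge0$ and $B^{-1}\le u\le B$,

$$y\log u-x(u-1)\le(2+\gamma)(y^{1/2}-x^{1/2})^2+C(y^{1/4}-x^{1/4})^4 .$$

To see this when $y/x$ is near one, bound the left side by $y\log(y/x)-y+x$; otherwise bound it by $C(x+y)$. Now take $x=p$, $y=p_h$, $u=g/\int gp$, integrate, and use (2.3.2). This proves (2.3.1) for $\|h\|\le1$. For $\|h\|>1$ it is enough that its left side is at most $\log B$. ∎

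2.4. LEMMA. *Let $F_0,\dots,F_{m-1}\in L^1(R^k)$ and $A_l=\sum_{j<l}\partial_a\partial_bP_{l-j}F_j$. With $C$ depending only on $k$, and for every $y>0$,*

$$\sum_{l=1}^m\mathrm{Leb}\{|A_l|>y\}\le Cy^{-1}\sum_j\|F_j\|_1 .$$

PROOF. We use the Calderón–Zygmund theorem (Coifman and Weiss (1971), Chapter III): on a metric space with a doubling measure, an integral operator that is bounded on $L^2$ and whose kernel satisfies Hörmander's condition is of weak type $(1,1)$.

Give $\mathbb Z\times R^k$ the product of counting and Lebesgue measure and the distance defined by $|(s,x)|=|s|^{1/2}+\|x\|$. A ball of radius $u$ has measure comparable to $u^k(1+u^2)$, so the measure is doubling. Our operator is convolution with the kernel $\mathcal K(s,x)$ equal to $\partial_a\partial_b$ of the density of $\mathfrak N(0,sI)$ for $s>0$, and to zero for $s\le0$. Its Fourier multiplier is bounded by $\sum_{s\ge1}\|t\|^2e^{-s\|t\|^2/2}\le2$.

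On $R\times R^k$ without the origin, $\mathcal K$ is smooth and parabolically homogeneous of degree $-k-2$. Hence $|\mathcal K(z-z')-\mathcal K(z)|\le C|z'||z|^{-k-3}$ for $|z|\ge2|z'|$. On $\mathbb Z\times R^k$ this difference vanishes if also $|z|<1$. Its integral over $|z|\ge2|z'|$ is thus bounded uniformly in $z'$, which is Hörmander's condition. ∎

The next two lemmas serve the constructions. There we take $U_1=0$, $\Gamma_t=\Gamma$ and $T_t=T$. The only non-zero element of $H_t$ is $H_t^{(11)}=\eta_t$, with $|\eta_t|\le1$. Chung's (1954) lemma, applied to the mean and variance in (1.1), bounds $E\|W_t\|^2$ uniformly over all such processes.

In these lemmas and constructions, $x_t$ is the first coordinate of $W_t$, and $S_s,\zeta_s,r_s$ also denote first coordinates. For $s\le n/2$,

$$S_{s-1}=S_s+\sigma_s\zeta_s+r_s,\qquad\sigma_s=1+\eta_{n-s}+O(s/n),\qquad E|r_s|\le Cn^{-\alpha/2}. \tag{2.4.1}$$

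Only this relation will be used, and the process may depend on $n$. Let $\psi$ be the characteristic function of $\zeta_s$. Fix $\lambda>1$ and put $\omega_j=\lambda^jn^{-\alpha/2}$ for $j=0,1,\dots$, so that $\omega_jS_s=\lambda^jx_{n-s}$.

2.5. LEMMA. *Let $n\to\infty$ through any sequence. Suppose $m=o(n^\alpha)$ and $|\eta_{n-s}|\le\epsilon$ for $1\le s\le m$, where $\epsilon\to0$.*

(i) *There is $c>0$ such that, for every fixed $A\ge1$,*

$$E|E(e^{i\nu S_s}\mid\mathfrak F_{n-s'})|\le e^{-cA}+o(1)$$

*uniformly for $0<|\nu|\le2$, $s\ge0$ and $s+A\nu^{-2}\le s'\le m$.*

(ii) *Let $\mathcal J$ be a set of $J\to\infty$ indices with $\omega_j\le1$. For $j\in\mathcal J$ let $R_j=\sum_{s=1}^m\sum_\nu c_{js\nu}e^{i\nu S_s}$ be a finite sum with non-random coefficients and frequencies, where*

$$(1-\lambda^{-1})\omega_j\le|\nu|\le2,\qquad\sum_\nu|c_{js\nu}|\le C\omega_j^2e^{-s\omega_j^2/8}.$$

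*Then $E|\sum_{j\in\mathcal J}R_j|^2=o(J^2)$.*

PROOF. In (i) it suffices to take $s'=s+L$ with $L=\lceil A\nu^{-2}\rceil\le5A\nu^{-2}$. Replacing $S_s$ by $S_{s'}+\zeta_{s+1}+\dots+\zeta_{s'}$ changes $e^{i\nu S_s}$ in the mean by at most

$$C|\nu|L^{1/2}(\epsilon+m/n+m^{1/2}n^{-\alpha/2})=o(1).$$

Since $\zeta_s$ has a density, $|\psi(\nu)|\le e^{-c\nu^2}$ for $|\nu|\le2$, and (i) follows.

In (ii) each $R_j$ is bounded. For $j'\le j-D$, expand $ER_j\bar R_{j'}$, with time indices $s$ and $s'$ respectively. Part (i) applies to the terms with $s\le A\omega_j^{-2}$ and $s'\ge CA\omega_j^{-2}$. The coefficients of the other terms have total modulus at most $C(e^{-A/8}+A\lambda^{-2D})$. Only $O(DJ)$ pairs have $|j-j'|<D$. Let $n$, then $D$, then $A$ tend to infinity. ∎

2.6. LEMMA. *Let $m=o(n^\alpha)$ and $\epsilon\to0$. Suppose that, for $1\le s\le m$,*

$$\eta_{n-s}=-\sum_{j:\,\omega_j\le1}w_{js}\cos(\omega_jS_s),\qquad w_{js}\ge0,\qquad\sum_jw_{js}\le\epsilon, \tag{2.6.1}$$

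*with non-random $w_{js}$. Put $\bar w_j=\frac12\sum_{s=1}^m\omega_j^2e^{-s\omega_j^2/2}w_{js}$. Let $\mathcal J$ be a set of $J\to\infty$ indices with $\omega_j\ge m^{-1/2}$ and $\omega^*=\max_{\mathcal J}\omega_j\to0$. Let $a_j$ be uniformly bounded numbers with $(2J)^{-1}\sum_{\mathcal J}a_j^2\to v$. Then*

$$J^{-1/2}\sum_{j\in\mathcal J}a_j[\cos(\lambda^jx_n)-\bar w_j]=M_n+o_P(1+\epsilon J^{1/2}),$$

*where $M_n$ converges in law to $\mathfrak N(0,v)$.*

PROOF. Sums over $j$ are taken over $\mathcal J$. Put

$$u_s(y)=J^{-1/2}\sum_ja_j\,\mathrm{Re}[\psi(\omega_j)^se^{i\omega_jy}],\qquad g_s=\sum_j\omega_je^{-s\omega_j^2/8}.$$

As $\omega\to0$ we have $\psi'(\omega)=-\omega(1+o(1))$. Hence, uniformly in $j\in\mathcal J$ and $1\le s\le m$,

$$\psi(\omega_j)^{s-1}=e^{-s\omega_j^2/2}+o(e^{-s\omega_j^2/8}),\qquad\psi(\sigma_s\omega_j)-\psi(\omega_j)=-(\sigma_s-1)\omega_j^2(1+o(1)). \tag{2.6.2}$$

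The geometric spacing of the $\omega_j$ gives

$$\sum_sg_s^2\le CJ,\quad\sum_sg_s\le Cm^{1/2},\quad g_s\le C\omega^*,\quad|u_{s-1}'|\le CJ^{-1/2}g_s,\quad|u_m|\le CJ^{-1/2}.$$

Write $u_0(S_0)$ as a telescoping sum. By these bounds and (2.4.1), both $u_m(S_m)$ and the effect of the $r_s$ tend to zero in the mean. Thus

$$u_0(S_0)=\sum_{s=1}^m[u_{s-1}(S_s+\sigma_s\zeta_s)-u_s(S_s)]+o_P(1).$$

We split each term into its conditional mean given $\mathfrak F_{n-s}$ and a martingale difference.

The expression $u_{s-1}(S_s+\sigma_s\zeta_s)-u_{s-1}(S_s)-u'_{s-1}(S_s)\zeta_s$ is bounded in modulus by

$$CJ^{-1/2}g_s|\zeta_s|\,[\,|\sigma_s-1|+(1\wedge\omega^*|\zeta_s|)\,],$$

and so has $L^2$ norm $o(J^{-1/2}g_s)$. By (2.6.2) and orthogonality, the sum of the martingale differences is $M_n+o_P(1)$, where

$$M_n=\sum_sp_s\zeta_s,\qquad p_s=-J^{-1/2}\sum_ja_j\omega_je^{-s\omega_j^2/2}\sin(\omega_jS_s).$$

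Expand $\sum_sp_s^2$ into exponentials. The constant terms add up to $(2J)^{-1}\sum_ja_j^2\sum_s\omega_j^2e^{-s\omega_j^2}$, which tends to $v$. Assign every other term to the larger of its two indices. These terms then have the form $J^{-1}\sum_jR_j$ of Lemma 2.5(ii). So $\sum_sp_s^2\to v$ in probability. Also $\max_s|p_s|\to0$ uniformly, which gives the conditional Lindeberg condition. The martingale central limit theorem (Hall and Heyde (1980), Chapter 3) yields the limit law of $M_n$.

The conditional means add up to

$$J^{-1/2}\sum_ja_j\sum_s\mathrm{Re}\{\psi(\omega_j)^{s-1}[\psi(\sigma_s\omega_j)-\psi(\omega_j)]e^{i\omega_jS_s}\}.$$

By (2.6.2) and (2.4.1) this equals

$$-J^{-1/2}\sum_ja_j\sum_s\eta_{n-s}\,\omega_j^2e^{-s\omega_j^2/2}\cos(\omega_jS_s)+o(\epsilon J^{1/2})+O(m/n).$$

Insert (2.6.1). The constant terms give $J^{-1/2}\sum_ja_j\bar w_j$. The other terms have, up to sign, the frequencies $2\omega_j$ and $\omega_j\pm\omega_{j'}$ with $j'\ne j$. By Lemma 2.5(ii) they contribute $o_P(\epsilon J^{1/2})$. ∎

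2.7. THEOREM. (i) *Under Assumption 2.1,*

$$n^{-\alpha}\sum_{n\le t\le n+n^\alpha}\Delta_t\to0. \tag{2.7.1}$$

*Consequently $\{n:\Delta_n>\delta\}$ is thin for every $\delta>0$, and $\Delta_n\to0$ outside a single thin set.*

(ii) *For any data and any infinite thin set $N$ there is a process satisfying Assumption 2.1 for which $\Delta_n\to1$ along $N$. It has $\Gamma_n=\Gamma$ and $T_n=T$, and $\Phi_n$ is a function of $n$ and $U_n$ that converges uniformly to $\Phi$.*

PROOF. (i) Take $m$ and $\epsilon_n$ from Lemma 2.2, put $\mu_l=\mathcal LS_{m-l}$, and fix an integer $L\ge2$. Let $\varphi$ be the density of $\mathfrak N(0,(L-1)I)$. Consider the step $s=m-j$ and abbreviate $S=S_s$, $Y=(I+G_s)\zeta_s$, $r=r_s$. Since $Y$ has conditional mean zero, Taylor's formula gives

$$P_{L-1}\mu_{j+1}(x)=E\varphi(x-S)+\sum_{a,b}\partial_a\partial_bE\Big[Y^{(a)}Y^{(b)}\int_0^1(1-t)\varphi(x-S-tY)\,dt\Big]+\operatorname{div}F_j^0(x),$$

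where $F_j^0(x)=-E\int_0^1r\varphi(x-S-Y-tr)\,dt$. The same formula holds for $P_L\mu_j$, with $r=0$ and an independent standard normal $Y$.

In both cases the conditional covariance of $Y$ is $I+O(\epsilon_n)$. Also $\|\varphi(\cdot-y)-\varphi\|_1\le C(1\wedge L^{-1/2}\|y\|)$. In both cases, therefore, the expectation of the bracket is within $C(\epsilon_n+\gamma_L)$ of $\frac12\delta_{ab}E\varphi(x-S)$ in $L^1$, where

$$\gamma_L=L^{-1/2}+E\|\xi_1\|^2(1\wedge L^{-1/2}\|\xi_1\|)\to0\qquad(L\to\infty).$$

Subtracting the two formulas, we obtain

$$P_{L-1}\mu_{j+1}-P_L\mu_j=\sum_{a,b}\partial_a\partial_bF_j^{ab}+\operatorname{div}F_j^0,$$

with $\|F_j^{ab}\|_1\le C(\epsilon_n+\gamma_L)$ and $\|F_j^0\|_1\le E\|r_{m-j}\|$. Apply $P_{l-j}$ and sum over $j<l$. The left side telescopes, and

$$P_L\mu_l-P_{L+l}\mu_0=A_l+B_l,$$

where $A_l$ collects the second derivatives and $B_l$ the divergences. We have $\|\operatorname{div}P_uF\|_1\le Cu^{-1/2}\|F\|_1$, and (2.2.2) gives $\sum_s\|r_s\|\le\epsilon_nm^{1/2}$. Hence $\sum_l\|B_l\|_1\le C\epsilon_nm$.

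Let $q$ and $q_n$ be the densities of $\mathfrak M$ and $\mathfrak M_n$, so that $q_n\le Cn^{-\alpha k/2}$. For $m/2\le l\le m-L$, (2.2.1) gives

$$\mathrm{TV}(P_L\mu_l,\mathfrak M_n)=\int(q_n-P_L\mu_l)_+\le o(1)+\|B_l\|_1+\int q_n\wedge|A_l| .$$

For any $y>0$ the last integral is at most

$$\int q\wedge y+Cn^{-\alpha k/2}\,\mathrm{Leb}\{|A_l|>yn^{-\alpha k/2}\}.$$

Summing over these $l$ and using Lemma 2.4, we find

$$\limsup_n\,m^{-1}\sum_l\mathrm{TV}(P_L\mu_l,\mathfrak M_n)\le\int q\wedge y+C\gamma_L/y. \tag{2.7.2}$$

It remains to remove the smoothing. At most $m^{1/2}$ of the $r_s$ have norm greater than $\epsilon_n$. Thus (2.2.3) gives

$$\sum_l\mathrm{TV}(\mu_{l+L},\mu_l*f^{*L})\le L[m\rho(2\epsilon_n)+m^{1/2}]=o(m).$$

Moreover $\mathrm{TV}(\mu_l*f^{*L},P_L\mu_l)\le\mathrm{TV}(\mathcal LY_L,\mathfrak N(0,I))$. Combine these bounds with (2.7.2), and let $L\to\infty$ and then $y\to0$. It follows that the average of $\Delta_t$ over $n-m_n/2\le t\le n$ tends to zero.

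The integers of $[n,n+n^\alpha]$ can be covered, starting from the right, by disjoint intervals of this kind with total length $(1+o(1))n^\alpha$. This proves (2.7.1), and so each set $N_p=\{t:\Delta_t>1/p\}$ is thin. If $t_p$ increases fast enough, $\bigcup_p(N_p\cap[t_p,\infty))$ is thin as well, and $\Delta_t\to0$ outside it.

(ii) We must give each $n\in N$ many frequencies, although different points of $N$ compete for the same steps.

Consider dyadic intervals $D=\{a2^u,\dots,(a+1)2^u-1\}$ of non-negative integers, and call $\#(N\cap D)/|D|$ the density of $D$. If $n\in D$ and $|D|>n^\alpha/4$, then $D$ is covered by intervals $[t,t+t^\alpha]$ of total length $O(|D|)$. Since $N$ is thin,

$$\text{the density of such a }D\text{ tends to zero as }|D|\to\infty,\text{ uniformly in }n. \tag{2.7.3}$$

For $p\ge1$ let $\mathcal D_p$ consist of the maximal dyadic intervals with density greater than $4^{-p}$. By maximality their density is at most $2\cdot4^{-p}$. The families $\mathcal D_p$ are therefore disjoint, and their members have length at least 2. Every $n\in N$ lies in exactly one member of each family.

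Let $\mathcal D=\bigcup_p\mathcal D_p$. A member of $\mathcal D$ strictly inside $D\in\mathcal D_p$ belongs to some $\mathcal D_{p'}$ with $p'<p$. For a given $p'$ these members have total length at most $4^{p'}\#(N\cap D)\le2\cdot4^{p'-p}|D|$. Summing over $p'$ shows that

$$\text{the members of }\mathcal D\text{ contained in any dyadic interval }D\text{ have total length at most }2|D|. \tag{2.7.4}$$

Put $t_D=\min D$, and retain only those $D\in\mathcal D$ with $|D|\le t_D^\alpha/2$. Let $D^-$ be the dyadic interval of the same length immediately to the left of $D$. We claim that there are functions $v_D\ge0$, supported in $D^-$, with

$$\sum_tv_D(t)=|D|/4,\qquad\sum_Dv_D(t)\le1\quad\text{for every }t.$$

Construct them in order of increasing length. Intervals of equal length do not compete. If $D_1$ is shorter than $D$ and $D_1^-$ meets $D^-$, then $D_1$ is contained in $D^-$ or in $D$. By (2.7.4), all such $D_1$, together with $D$ itself, have total length at most $4|D|$. They require total mass at most $|D|$, which is the capacity of $D^-$. So there is room for $v_D$.

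Take $\lambda=2$, define $j(D)\ge0$ by $4^{j(D)}\le t_D^\alpha/|D|<4^{j(D)+1}$, and set

$$\eta_t=-\vartheta_t\sum_Dv_D(t)\cos(2^{j(D)}x_t),$$

where the numbers $\vartheta_t\le\frac14$ decrease to zero and will be chosen below. If $t\in D^-$, then $t\ge t_D/2$ and $4^{j(D)}\le t^\alpha$. The sum is therefore finite, and for every terminal time $n>t$ it has the form (2.6.1).

Let $n\to\infty$ in $N$. By (2.7.3), the number of $D\in\mathcal D$ with $n\in D$ and $|D|\le n^\alpha/4$ tends to infinity. Each of them has $t_D\ge3n/4$, is retained, and satisfies

$$|D|\le\omega_{j(D)}^{-2}\le6|D|,\qquad D^-\subset[n-2|D|,\,n-1]. \tag{2.7.5}$$

At most three of them share a value of $j(D)$. Let $\mathcal J$ be the middle third of the distinct values, let $J=J_n$ be its size, and put $m=\lceil2\max_{\mathcal J}\omega_j^{-2}\rceil$. Then $J\to\infty$, $\omega^*\to0$ and $m=o(n^\alpha)$.

The numbers $J_n$ depend only on $N$ and $\alpha$. Choose $\vartheta_t$ to decrease so slowly that $\vartheta_{\lfloor n/2\rfloor}\le2\vartheta_n$ and $\vartheta_nJ_n^{1/2}\to\infty$ along $N$. By (2.7.5), $\bar w_j\ge c\vartheta_n$ for all $j\in\mathcal J$. Put $Z(x)=J^{-1/2}\sum_{\mathcal J}\cos(2^jx)$. Lemma 2.6, with $a_j=1$ and $\epsilon=2\vartheta_n$, shows that $Z(x_n)\to+\infty$ in probability.

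Under $\mathfrak M$ the first coordinate $x$ satisfies $|Ee^{i\nu x}|\le e^{-c\nu^2}$, and expanding the square gives $EZ(x)^2\le C$. Hence $\Delta_n\to1$ along $N$. ∎

2.8. THEOREM. *Fix the data and a number $\kappa\ge0$. Among all processes with these data that satisfy Assumption 2.1 and*

$$\limsup_n\,(\log n)E\|H_n\|^2\le\kappa, \tag{2.8.1}$$

*the supremum of $\limsup_n\Delta_n$ is $\Psi(\alpha\kappa/2)$.*

PROOF. *The upper bound.* Take $m=M^2$ and $\epsilon_n$ from Lemma 2.2. We have $\|G_s\|\le(1+o(1))\|H_{n-s}\|+Cs/n$ and $m\le n^\alpha$. So (2.8.1) implies

$$\limsup_n\sum_{s=1}^ms^{-1}E\|G_s\|^2\le\alpha\kappa. \tag{2.8.2}$$

Fix $B>1$, $\gamma>0$, and an integer $j_0\ge1$ at least as large as the $L_0$ of Lemma 2.3. The estimates below are uniform over measurable $g:R^k\to[1,B]$.

Divide the steps into blocks $\mathcal B_j=\{s:j^2<s\le(j+1)^2\}$ of length $L_j=2j+1$. For $j\ge j_0$ put

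$$e_j=\sum_{s\in\mathcal B_j}(G_s\zeta_s+r_s),\qquad v_j=\sum_{j\le l<M}l^{-2}e_l,\qquad X_j=S_{j^2}-j^2v_j,\qquad h_j=L_j^{1/2}v_{j+1}.$$

Then $X_M=S_m$ and, for $j_0\le j<M$,

$$X_j=X_{j+1}+\sum_{s\in\mathcal B_j}\zeta_s+L_j^{1/2}h_j .$$

Here $X_{j+1}$ and $h_j$ are determined before the block $\mathcal B_j$ begins. Let $g_j(x)=Eg(x+\xi_1+\dots+\xi_{j^2})$. Applying Lemma 2.3 conditionally to each block and adding, we get

$$E\log g_{j_0}(X_{j_0})\le E\log g_M(S_m)+\sum_{j=j_0}^{M-1}\big[(\tfrac12+\gamma)E\|h_j\|^2+CE(\|h_j\|^4\wedge1)+Ce^{-cL_j}\big]. \tag{2.8.3}$$

To estimate the sum, note that $\sum_{j<l}L_j\le l^2$, and that $l^{-2}\le(1+j_0^{-1})^2s^{-1}$ for $s\in\mathcal B_l$. The contribution of the $r_s$ to the sequence $(h_j)$ has $\ell^2$ norm at most $\sum_ll^{-1}\sum_{s\in\mathcal B_l}\|r_s\|\le2\epsilon_n$. The terms $G_s\zeta_s$ are orthogonal. Hence (2.8.2) gives

$$\limsup_n\sum_jE\|h_j\|^2\le(1+j_0^{-1})^2\alpha\kappa .$$

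For the fourth powers, use truncation to write $\zeta_s=\zeta_s^*+\zeta_s^{**}$, with both parts centered, $\zeta_s^*$ bounded and $E\|\zeta_s^{**}\|^2\le\delta$. Let $h_j^*$ be the part of $h_j$ formed from the $G_s\zeta_s^*$. It is a sum of martingale differences whose squared norms add up to at most $C_\delta\epsilon_n^2/j$. By Burkholder's inequality, $\sum_jE\|h_j^*\|^4\le C_\delta\epsilon_n^4$. The preceding calculation also gives $\sum_jE\|h_j-h_j^*\|^2\le4\delta\alpha\kappa+o(1)$. Now $\|a+b\|^4\wedge1\le16\|a\|^4+4\|b\|^2$, and $\delta$ is arbitrary. Therefore

$$\sum_jE(\|h_j\|^4\wedge1)\to0.$$

We turn to the two remaining terms of (2.8.3). Applying (2.2.3) to the last $j_0^2$ steps, and then Jensen's inequality, gives

$$E\log g(S_0)\le E\log g_{j_0}(S_{j_0^2})+o(1).$$

By (2.2.2), $v_{j_0}\to0$ in probability, and $|g_{j_0}(x+h)-g_{j_0}(x)|\le B\rho(\|h\|)$. So $S_{j_0^2}$ may be replaced here by $X_{j_0}$. At the other end, Jensen's inequality, the first assertion of Lemma 2.3 and (2.2.1) give

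$$E\log g_M(S_m)\le\log\int g\,d\mathfrak M_n+o(1).$$

Letting $n\to\infty$, then $j_0\to\infty$, then $\gamma\to0$, we conclude that

$$\limsup_n\,\sup_g\Big[E\log g(S_0)-\log\int g\,d\mathfrak M_n\Big]\le\alpha\kappa/2 .$$

Choose a subsequence and sets $A_n$ such that $P(S_0\in A_n)\to p$, $\mathfrak M_n(A_n)\to q$ and $p-q=\limsup\Delta_n$. Take $g=B$ on $A_n$ and $g=1$ elsewhere. Then $p\log B-\log(1-q+qB)\le\alpha\kappa/2$ for every $B>1$. The supremum of the left side over $B>1$ is $K(p,q)$. Hence $p-q\le\Psi(\alpha\kappa/2)$.

*The lower bound.* We may suppose $\kappa>0$. By convexity of $K$, it suffices to come arbitrarily close to $p-q$ when $0<q<p<1$ and $K(p,q)<\alpha\kappa/2$.

We first choose a test. Let $z_1,z_2,\dots$ be independent, with law $\mathfrak N(\theta,1)$ under $\mathbf P_\theta$. Stop at the first time $\tau$ when $\sum_{l\le\tau}(\theta z_l-\theta^2/2)$ leaves the interval

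$$\Big(\log\frac{1-p}{1-q},\ \log\frac pq\Big),$$

and accept if it leaves at the upper end. As $\theta\downarrow0$, the sum converges, on the time scale $\theta^{-2}$, to Brownian motion with drift $\frac12$ under $\mathbf P_\theta$ and $-\frac12$ under $\mathbf P_0$. The variables $\theta^2\tau$ have uniformly exponential tails. Optional stopping for the limit process gives

$$\mathbf P_\theta(\text{accept})\to p,\qquad\mathbf P_0(\text{accept})\to q,\qquad\tfrac12\theta^2\mathbf E_\theta\tau\to K(p,q).$$

Fix a small $\theta$ and truncate the test at a large time $L$, rejecting if it has not stopped. The two acceptance probabilities are then as close to $p$ and $q$ as we wish, and

$$\theta^2\mathbf E_\theta\tau<\alpha\kappa. \tag{2.8.4}$$

The numbers $\pi_l=\mathbf P_\theta(\tau\ge l)/\mathbf E_\theta\tau$, $1\le l\le L$, are positive and add up to one.

We now make the process carry out this test shortly before time $n$. Let $n$ run through large integers, each at least twice its predecessor. Put

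$$\Lambda=\frac{\alpha\log n}{2\log\lambda},\qquad k_l=\Lambda^{1/2}+(\pi_1+\dots+\pi_l)(\Lambda-\Lambda^{1/2}),\qquad s_l=\lfloor n^\alpha\lambda^{-2k_l}\rfloor$$

for $0\le l\le L$, and let $m=s_0=o(n^\alpha)$. The windows $[n-m,n)$ are disjoint, and we set $\eta_t=0$ except in the stages now to be described.

Stage $l$ consists of the steps $s_l<s\le s_{l-1}$. Let $\mathcal J_l$ be the set of integers in $[k_{l-1}+\Lambda^{1/2},k_l-\Lambda^{1/2}]$. Its size is $J_l\sim\pi_l\Lambda$. Uniformly in $j\in\mathcal J_l$,

$$s_l\omega_j^2\to0,\qquad s_{l-1}\omega_j^2\to\infty. \tag{2.8.5}$$

For $s$ in stage $l$ and $j\in\mathcal J_l$ put

$$w_{js}=\theta(2/J_l)^{1/2}s\omega_j^2e^{-s\omega_j^2/2},$$

and let all other weights be zero. Then $\sum_jw_{js}=O(\Lambda^{-1/2})$. By (2.8.5), $\bar w_j=\theta(2J_l)^{-1/2}(1+o(1))$ for $j\in\mathcal J_l$. Define

$$Z_l(x)=(2/J_l)^{1/2}\sum_{j\in\mathcal J_l}\cos(\lambda^jx),\qquad z_l=Z_l(x_{n-s_l}).$$

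In stage $l$, our process uses (2.6.1) if the test applied to $z_1,\dots,z_{l-1}$ has not stopped. Otherwise it uses $\eta=0$.

For each $n$, compare it with the process that has the same errors and the same history up to time $n-m$, but uses (2.6.1) in every stage. For both processes $E|S_0-S_{s_l}|\le Cs_l^{1/2}$. Hence, by (2.8.5),

$$E|Z_l(x_n)-z_l|\le Cs_l^{1/2}\sum_{j\in\mathcal J_l}\omega_j\to0. \tag{2.8.6}$$

For the comparison process, Lemma 2.6, the Cramér–Wold device and (2.8.6) show that $(z_1,\dots,z_L)$ has the limit law $\mathbf P_\theta$. The two processes agree until the test stops. For our process, therefore, $P(\tau\ge l)\to\mathbf P_\theta(\tau\ge l)$, and the probability of acceptance tends to $\mathbf P_\theta(\text{accept})$.

Let $A_n$ be the set of points whose first coordinate $x$ is such that the test accepts $(Z_1(x),\dots,Z_L(x))$. The limiting partial sums have no atoms at the two boundaries, so (2.8.6) gives

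$$P(W_n\in A_n)\to\mathbf P_\theta(\text{accept}).$$

For the process with $\eta\equiv0$, Lemma 2.6 gives the limit $\mathbf P_0(\text{accept})$ instead. By the upper bound with $\kappa=0$, the law of that process converges to $\mathfrak M$ in total variation. Hence $\mathfrak M(A_n)\to\mathbf P_0(\text{accept})$, and our process has

$$\limsup\Delta_n\ge\mathbf P_\theta(\text{accept})-\mathbf P_0(\text{accept}).$$

It remains to verify (2.8.1). Let $s$ be in stage $l$. If $s>s_{l-1}/2$, then $\sum_jw_{js}=o(\Lambda^{-1/2})$ by (2.8.5). If $s\le s_{l-1}/2$, expand $\eta_{n-s}^2$ and condition on $\mathfrak F_{n-s_{l-1}}$, which contains the event $\{\tau\ge l\}$. By Lemma 2.5(i) and (2.8.5), the non-constant terms contribute $o(\Lambda^{-1})$. In either case, uniformly in $s$,

$$E\eta_{n-s}^2\le\tfrac12\mathbf P_\theta(\tau\ge l)\sum_jw_{js}^2+o(\Lambda^{-1})\le\frac{c_\lambda\theta^2\mathbf E_\theta\tau+o(1)}{\alpha\log n},$$

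where

$$c_\lambda=\sup_{y>0}\ 2\log\lambda\sum_{j\in\mathbb Z}(y\lambda^{2j})^2\exp(-y\lambda^{2j}).$$

The expression under the supremum is a Riemann sum for $\int_{-\infty}^\infty e^{2u}\exp(-e^u)\,du=1$, so $c_\lambda\to1$ as $\lambda\downarrow1$. By (2.8.4), condition (2.8.1) holds if $\lambda$ is fixed close enough to one. ∎

2.9. COROLLARY. *Under Assumption 2.1, $\Delta_n\to0$ if $(\log n)^{1/2}(\Phi_n-\Phi)\to0$ almost surely or in mean square. Conversely, let $\delta_n>0$ be non-increasing, with $\limsup\delta_n^2\log n>0$. Then for any data there is a process satisfying Assumption 2.1 with $\|\Phi_n-\Phi\|\le\delta_n$ and $\limsup\Delta_n>0$.*

PROOF. The mean square case is Theorem 2.8 with $\kappa=0$. In the almost sure case, fix $\delta>0$ and replace $H_t$ by zero whenever $t\ge t_0$ and $\|H_t\|^2>\delta/\log t$. The new process satisfies (2.8.1) with $\kappa=\delta$. It coincides with the old one with probability tending to one as $t_0\to\infty$. Pinsker's inequality gives $\Psi(y)\le(y/2)^{1/2}$, and we let $\delta\to0$.

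For the converse, use the preceding construction with $\lambda=2$ and a single stage, accepting when $z_1>\theta/2$. Choose the terminal times so that $\delta_n^2\log n$ stays bounded away from zero. In each window $\|\Phi_t-\Phi\|\le C\theta(\log n)^{-1/2}$, which is at most $\delta_n\le\delta_t$ if $\theta$ is small. The two acceptance probabilities differ for every $\theta>0$. ∎

2.10. REMARK. Some additions to Fabian's hypotheses are unavoidable. With discrete errors, constant coefficients and a fixed $U_1$, we have $\Delta_n=1$ for all $n$. The same can happen for any errors if $T_n$ may depend on $V_n$, since an arbitrarily small change in $T_n$ then makes the coordinates of $U_{n+1}$ rational.

**3. Examples of application.** We begin with Venter's (1967) procedure, in the form given in Theorem 3.2 of Fabian (1968). The function $h$ has at most linear growth and has the sign of $x-\theta$. It is bounded away from zero on compact intervals not containing $\theta$, has a bounded second derivative near $\theta$, and has slope $d=h'(\theta)>0$.

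At step $n$ one observes $h$ at $X_n\pm cn^{-\gamma}$, where $\frac14<\gamma<\frac12$. Let $Y_n$ be the mean of the two observations and $Z_n$ their difference quotient. Then $X_{n+1}=X_n-d_nY_n/n$, where $d_n$ is the reciprocal of $A_n=(n-1)^{-1}\sum_{j<n}Z_j$, truncated below at $C_1/\log(n+1)$ and above at $C_2n^a$. Here $0<C_1<C_2$ and $0<a<\frac12$.

3.1. THEOREM. *Suppose that in this procedure the errors of observation are additive, independent of each other and of $X_1$, and have a common density with mean zero and variance $\sigma^2$. Then the law of $n^{1/2}(X_n-\theta)$ converges to $\mathfrak N(0,\frac12\sigma^2d^{-2})$ in total variation.*

PROOF. Let $\theta=0$. Fabian's proof shows that $X_n\to0$ and $A_n\to d$ almost surely. It also shows that $X_n$ satisfies (1.1) with $\alpha=\beta=1$, $\Gamma_n\to1$, $T_n\to0$ and $\Phi_n=-d_n$. These coefficients depend only on the past, and $V_n$ is the mean of the two new errors. So Assumption 2.1 holds, and by Corollary 2.9 it suffices to prove that $A_n-d=O(n^{-\delta})$ almost surely for some $\delta>0$.

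For $n\ge n_0$, let $\Omega_n$ be the event that $|X_{n_0}|\le1$ and that

$$|\Gamma_t-1|\le\tfrac14,\qquad|T_t|\le1,\qquad|\Phi_t|\le2/d\qquad\text{for }n_0\le t<n.$$

The probability of $\bigcap_n\Omega_n$ tends to one as $n_0\to\infty$. The numbers $u_n=E(X_n^2;\Omega_n)$ satisfy $u_{n+1}\le(1-\frac5{4n})u_n+Cn^{-2}$ for large $n$, so $u_n=O(n^{-1})$. Hence $\sum n^{-3/4}|X_n|<\infty$ almost surely. Kronecker's lemma gives $n^{-1}\sum_{j\le n}|X_j|=o(n^{-1/4})$.

For large $j$, $E(Z_j\mid\mathfrak F_j)-d=O(|X_j|+j^{-\gamma})$. The differences $Z_j-E(Z_j\mid\mathfrak F_j)$ are independent and centered, with variances $O(j^{2\gamma})$. Their averages are therefore $o(n^{-\delta})$ almost surely for every $\delta<\frac12-\gamma$. This proves the required rate. ∎

3.2. REMARK. In Fabian's other application, the Kiefer–Wolfowitz procedure of his Theorem 3.4, the matrix $\Phi_n$ is a constant non-zero multiple of $I$. By Corollary 2.9, the conclusion of that theorem holds in total variation whenever its $V_n$ are independent of the past and have a common density.

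Fabian's proof of weak convergence for Venter's procedure needs no rate for the gain $d_n$. The last example shows that consistency of the gain is not enough for total variation, even with a linear regression function and normal errors.

3.3. THEOREM. *Let $V_n$ be independent standard normal variables and $N$ an infinite set of positive integers of density zero. There are smooth functions $d_n$, converging uniformly to one, such that the Robbins–Monro process*

$$X_1=0,\qquad X_{n+1}=X_n-n^{-1}d_n(X_n)(X_n+V_n)$$

*has $n^{1/2}X_n$ weakly convergent to $\mathfrak N(0,1)$, while $\mathrm{TV}(\mathcal L(n^{1/2}X_n),\mathfrak N(0,1))\to1$ along $N$. No gains determined by the past and converging almost surely to one can do this along a set of positive upper density.*

PROOF. The recursion is (1.1) with $\alpha=\beta=1$, $\Gamma_n=d_n$, $\Phi_n=-d_n$ and $T_n=0$. The last assertion is thus Theorem 2.7(i).

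For the first, put $d_n=1+\eta_n$, with $\eta_n$ as in the proof of Theorem 2.7(ii). Then $H_n=\eta_n$. Since $\frac34\le d_n\le\frac54$, we have $EX_n^2=O(n^{-1})$. So $E|b_n|$ is bounded and (2.4.1) holds, and that proof applies without change. ∎
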